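# Optimal Uniform Accuracy for Nonlinear Functionals of Noisy Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder-decoder networks can approximate a nonlinear functional on a spherical Sobolev ball from noisy point values, with an error bound that holds for all inputs on a single event of high probability. We ask for the best such bound for a given functional. On the unit ball of $W_2^r$ with Gaussian noise, we determine it up to an absolute constant, for every bounded functional and every set of points. It is equivalent to a modulus of continuity over convex sets of large Gaussian measure, and to a $K$-functional that penalizes the Gaussian width of gradients. Under bounded noise, the same quantity gives the optimal accuracy of the spherical harmonic encoder with a ReLU decoder. We also find the least order of encoder degree that serves all functionals. For the other spaces $W_p^r$, a converse holds on a smaller ball with a logarithmic loss. The main tool is a refinement of the recent solution of Talagrand's convexity problem that respects an ellipsoidal constraint.

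## 1 Introduction

Many neural networks take a function as their input. Their approximation theory begins with Chen and Chen (1995), and it now includes rates for continuous functionals (Song et al., 2023) and for inputs with sparse structure (Li et al., 2026). In applications, the input is usually available only through finitely many inaccurate values.

Yang et al. (2024) studied this situation on the sphere. Let $K$ be the unit ball of $W_p^r(\mathbb S^{d-1})$, let $\Lambda f$ be the vector of values of $f$ at $M$ cubature nodes, and let $\epsilon$ have independent centered entries in $[-1,1]$. For $M\gtrsim n^{2r+d-1}\log n$, their Theorem 3 provides an encoder $\widetilde E_n$ of degree $n$ and a ReLU network $D$ such that, with confidence $1-Cn^{-\beta}$,

$$\sup_{f\in K}\big|F(f)-D\circ\widetilde E_n(\Lambda f+\epsilon)\big|\le\omega_F(Cn^{-r})+\text{network error}.\tag{1}$$

Here $\omega_F$ is the $L_p$ modulus of continuity of the functional $F$.

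The supremum in (1) lies inside the probability. The guarantee therefore covers inputs that depend on the noise. Such inputs arise, for instance, when the errors are fixed sensor offsets and each input is chosen after earlier outputs have been seen. This suggests the question of the present paper: *for a given functional $F$, what is the smallest possible right-hand side in (1), and does the network attain it?*

The statistical theory of functionals places the supremum outside the probability. It treats linear functionals (Donoho, 1994), quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990), and classes of smooth functionals (Koltchinskii and Zhilova, 2018). For the criterion in (1), the closest work is Foucart and Paouris (2023), who proved that linear methods are near-optimal for *linear* functionals under log-concave noise. Foucart (2025) treats certain nonlinear functionals with deterministic errors. Juditsky and Nemirovski (2020) use convex confidence sets for the noise to recover linear images of a signal. To our knowledge, no characterization has been given for an arbitrary nonlinear functional.

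We obtain three results.

- For $p=2$ and Gaussian noise, Theorem 1 determines the optimal accuracy for every bounded functional, up to an absolute constant. The event on which the estimate holds can always be taken convex.
- Theorem 2 shows that the architecture in (1) attains this accuracy and cannot improve on it under bounded noise. A degree $n\asymp(M/\log M)^{1/(2r)}$ serves all functionals, and no smaller order does. This degree is larger than (1) permits. Corollary 1 gives explicit rates.
- For $1\le p\le\infty$, Theorem 3 gives a converse with logarithmic factors.

The difficulty is the lower bound. A method that succeeds on a set $A$ of noise vectors controls the increments of $F$ along $A-A$. But $A-A$ need not contain a large convex set (Talagrand, 1995). Hua et al. (2026), building on Song (2026), recently proved that a bounded number of Minkowski sums of $A$ does contain one. Their theorem does not suffice here, because its summands are white noise vectors, and a step of that size leaves the Sobolev ball. We group the summands into differences with controlled covariance, and then correct each step so that it stays in the ball.

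Section 2 states the results, Section 3 proves them, and Section 4 concludes. Table 1 collects the notation.

## 2 Main results

Let $d\ge3$, and give $\mathbb S^{d-1}$ its normalized surface measure. Let $\{Y_{k,l}\}_l$ be a real orthonormal basis of the spherical harmonics of degree $k$. We write $\Pi_n$ for the spherical polynomials of degree at most $n$, and $S_n$ for the orthogonal projection onto $\Pi_n$. The Sobolev norm is $\|f\|_{W_p^r}=\|(I-\Delta_0)^{r/2}f\|_p$, where $\Delta_0$ is the Laplace–Beltrami operator.

Throughout, $r>(d-1)/p$, $K$ is the closed unit ball of $W_p^r$, and $F:K\to\mathbb R$ is bounded. For points $\xi_1,\dots,\xi_M$ with $M\ge2$, put

$$\Lambda f=(f(\xi_1),\dots,f(\xi_M)).$$

The Euclidean norm is $|\cdot|$, and $G$ is a standard Gaussian vector in $\mathbb R^M$ with law $\gamma$.

### 2.1 Optimal accuracy for functionals on the Sobolev space $W_2^r$

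**Definition 1.** A map $T:\mathbb R^M\to\mathbb R$ has *accuracy $\delta$ with confidence $1-\alpha$* for the noise $\epsilon$ if there is a Borel set $A$ with $\operatorname{Prob}(\epsilon\in A)\ge1-\alpha$ and

$$|F(f)-T(\Lambda f+x)|\le\delta\qquad\text{for all }f\in K,\ x\in A.\tag{2}$$

We denote by $R_\alpha(F)$ the infimum of such $\delta$ over all maps $T$ when $\epsilon=G$.

We compare $R_\alpha$ with two measures of the regularity of $F$. The first is the modulus of continuity

$$\Omega_\alpha(F)=\inf_{\mathcal C}\ \sup\{|F(f)-F(g)|:\ f,g\in K,\ \Lambda(f-g)\in\mathcal C\},$$

where $\mathcal C$ runs over the closed symmetric convex sets with $\gamma(\mathcal C)\ge1-\alpha$.

For the second, associate with a seminorm $q$ on $\mathbb R^M$ the numbers

$$\ell(q)=\max_{|x|\le1}q(x),\qquad w_\alpha(q)=\mathbb Eq(G)+\sqrt{2\log(1/\alpha)}\,\ell(q).$$

Define

$$\mathcal K_\alpha(F)=\inf_{\Theta,q}\Big\{\sup_{f\in K}|F(f)-\Theta(\Lambda f)|+w_\alpha(q)\Big\},\tag{3}$$

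where $\Theta:\mathbb R^M\to\mathbb R$ satisfies $|\Theta(x)-\Theta(y)|\le q(x-y)$. For smooth $\Theta$, the best choice is $q(x)=\sup_y|\langle\nabla\Theta(y),x\rangle|$. Then $\mathbb Eq(G)$ is the Gaussian width of the symmetrized set of gradients, a quantity used by Eldan (2018) in the theory of large deviations.

**Theorem 1.** *Let $p=2$. There is $c>0$, depending only on $d$ and $r$, such that for every choice of points, every bounded $F$, and every $0<\alpha\le c/\log M$,*

$$R_\alpha(F)\le\Omega_\alpha(F)\le2\mathcal K_\alpha(F)\le1000\,R_\alpha(F).$$

For large $M$, the range of $\alpha$ includes every polynomial confidence level $\alpha=M^{-\beta}$. We have not optimized the constants.

**Remark 1.** The proof applies to the unit ball of any real Hilbert space and any bounded linear map $\Lambda$ into $\mathbb R^M$; see Proposition 2. It also gives $R_\alpha\asymp\Omega_\alpha$ for operators with values in any metric space.

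### 2.2 Analysis of the encoder-decoder network with bounded noise

In this subsection $p=2$, and the points carry weights $\lambda_j$ such that

$$\sum_{j=1}^M\lambda_jg(\xi_j)=\int_{\mathbb S^{d-1}}g\quad(g\in\Pi_{2m}),\qquad M\asymp m^{d-1},\qquad\lambda_j\asymp M^{-1}.\tag{4}$$

Such rules exist by Brown and Dai (2005). Fix a filter $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The encoder of Yang et al. (2024) is

$$\widetilde E_n(y)=\Big(\eta(k/n)\sum_{j=1}^M\lambda_jy_jY_{k,l}(\xi_j)\Big)_{k\le2n,\ l}\in\mathbb R^{t_n},\qquad t_n=\dim\Pi_{2n}\asymp n^{d-1}.$$

A *bounded noise* is a vector with independent centered entries in $[-1,1]$. Below, the constants and the meaning of "large $M$" depend only on the fixed parameters and on the constants in (4). They do not depend on $F$ or $n$.

**Theorem 2.** *Fix $\beta>0$ and $(d-1)/(2r)<\theta<1$. Let $M$ be large and $\alpha=M^{-\beta}$. In (a) and (b), suppose that $(M/\log M)^{1/(2r)}\le n\le m^\theta$.*

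*(a) There is a ReLU network $D$ with $\mathcal N$ parameters, $\log\mathcal N\le Cn^{d-1}\log M$, such that $D\circ\widetilde E_n$ has accuracy $C\mathcal K_\alpha(F)$ with confidence $1-\alpha$ for Gaussian noise and for every bounded noise.*

*(b) If $D$ is continuous and $D\circ\widetilde E_n$ has accuracy $\delta$ with confidence $1-\alpha$ for every bounded noise, then $\delta\ge c\,\mathcal K_\alpha(F)$.*

*(c) For each $1\le n\le m/2$, there is a linear functional $F$ with $\mathcal K_\alpha(F)\le C\sqrt{\log M/M}$ for which no map $D\circ\widetilde E_n$ has accuracy better than $cn^{-r}$.*

By part (c), the order of the lower bound on $n$ in part (a) cannot be reduced. The characterization also gives explicit rates.

**Corollary 1.** *Assume (4). Fix $\beta>0$, $0\le s<r$ and $0<\lambda\le1$, and let $\alpha=M^{-\beta}$. For large $M$,*

$$R_\alpha\big(\|\cdot\|_{W_2^s}^{\lambda}\big)\asymp M^{-\frac{\lambda(r-s)}{2r+d-1}},\qquad R_\alpha\big(\|\cdot\|_{W_2^s}^2\big)\asymp M^{-\frac{2(r-s)}{2r+d-1}}+\sqrt{\frac{\log M}{M}}.$$

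*The first upper bound holds for every $F$ with $|F(f)-F(g)|\le\|f-g\|_{W_2^s}^\lambda$.*

**Remark 2.** For $\omega_F(a)\le a^\lambda$, estimate (1) gives the rate $(\log M/M)^{\lambda r/(2r+d-1)}$. When $p=2$, the logarithm can thus be removed, and the exponent is already sharp for $F(f)=\|f\|_2^\lambda$. For the energy $\|f\|^2_{W_2^s}$, the nearly parametric rate begins at $r=2s+(d-1)/2$. In the classical problem, with the supremum outside, the threshold involves a quarter of the dimension instead of a half. See Bickel and Ritov (1988) and Donoho and Nussbaum (1990) for the one-dimensional case.

### 2.3 Estimation for functionals on the Sobolev space $W_p^r$

Let $\mathcal K_\alpha(F;K/2)$ denote (3) with the supremum restricted to $K/2$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that for $1\le p\le\infty$, every choice of points, every bounded $F$, and $0<\alpha\le c/\log M$,*

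$$\frac{\mathcal K_\alpha(F;K/2)}{C\log M\sqrt{\log(1/\alpha)}}\le R_\alpha(F)\le\Omega_\alpha(F)\le2\mathcal K_\alpha(F).$$

## 3 Proof of main results

### 3.1 Convex order and differences of Gaussian vectors

Write $X\preceq X'$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for every convex $\varphi$. By monotone approximation, it suffices to test Lipschitz convex functions. We call $X$ *small* if $2X\preceq G$. A small vector is centered.

Gaussian concentration gives, for every seminorm $q$ and every $u\in\mathbb R$,

$$\mathbb E\exp\big(u(q(G)-\mathbb Eq(G))\big)\le\exp\big(u^2\ell(q)^2/2\big).\tag{5}$$

Since $e^{uq}$ is convex for $u\ge0$, Markov's inequality yields

$$X\preceq CG\quad\Longrightarrow\quad\operatorname{Prob}\big(q(X)>Cw_\alpha(q)\big)\le\alpha.\tag{6}$$

Moreover $\ell(q)\le\sqrt{\pi/2}\,\mathbb Eq(G)$, because $q$ dominates $|\langle v,\cdot\rangle|$ for some $v$ with $|v|=\ell(q)$.

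The first lemma records what an accurate method implies about $F$.

**Lemma 1.** *Suppose (2) holds and $\gamma(A)\ge1-\alpha$, where $\alpha\le e^{-72}$. Put $\tau=\sqrt{\log(1/\alpha)/18}$, so that $\tau\ge2$.*

*(i) If $f,g\in K$ and $\Lambda(f-g)\in A-A$, then $|F(f)-F(g)|\le2\delta$.*

*(ii) If $|v|\le3\tau$, then $\operatorname{Prob}(G+v\notin A)\le\alpha^{1/4}$ and $v\in A-A$.*

*Proof.* In (i), $\Lambda f+x=\Lambda g+x'$ for some $x,x'\in A$. Apply (2) twice.

In (ii), the density of $G+v$ with respect to $\gamma$ has second moment $e^{|v|^2}\le\alpha^{-1/2}$. The Cauchy–Schwarz inequality gives the probability bound. Hence $G$ and $G+v$ both lie in $A$ with positive probability. ∎

The next separation argument is known. It follows Dadush et al. (2019) and Talagrand's argument in Hua et al. (2026, Section 5). A finite version is Lemma 3.1 of Mazhar (2026).

**Lemma 2.** *Let $\mathcal S\subset\mathbb R^M$ be symmetric. Suppose that no small random vector is supported on a finite subset of $\mathcal S$. Then there is a seminorm $q$ with $\mathbb Eq(G)\le4$ and $q\ge1$ on $\mathcal S$.*

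*Proof.* If $\mathcal S$ is empty, take $q=0$. Next let $\mathcal S$ be finite and nonempty. As $\varphi$ runs over the Lipschitz convex functions, the vectors $(\varphi(2x)-\mathbb E\varphi(G))_{x\in\mathcal S}$ form a convex cone. If this cone missed the open positive orthant, separation would give a probability vector $(\pi_x)$ with $\sum_x\pi_x\varphi(2x)\le\mathbb E\varphi(G)$ for every such $\varphi$. This contradicts the hypothesis.

Hence some $\varphi$ satisfies $\varphi(2x)>\mathbb E\varphi(G)$ on $\mathcal S$. Replacing $\varphi(x)$ by $\varphi(x)+\varphi(-x)-2\varphi(0)$, we may assume that $\varphi$ is even, nonnegative, and zero at the origin. It is not identically zero, so $\mu=\mathbb E\varphi(G)>0$. The gauge $q_0$ of $\{\varphi\le\mu\}$ satisfies $q_0\le1+\varphi/\mu$ by convexity, and $q_0(2x)\ge1$ on $\mathcal S$. Take $q=2q_0$.

Finally, the seminorms with $\mathbb Eq(G)\le4$ are uniformly Lipschitz and form a compact family under pointwise convergence. The general case follows from the finite intersection property. ∎

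The construction below uses the log-concave disintegration of Hua et al. (2026, Proposition 3.3) and the stochastic integral argument of Song (2026, Lemma 2.4). The additional conclusion that we need is the first inequality in (7). Its proof compares martingale embeddings, in the spirit of Eldan et al. (2020).

**Proposition 1.** *Let $X$ be small and take finitely many values. On an enlarged probability space there are standard Gaussian vectors $G_1,\dots,G_4$, with each of $G_2,G_3,G_4$ independent of $X$, such that*

$$X=(G_1-G_2)+Z,\qquad Z=G_3-G_4.$$

*Moreover, in the order of symmetric matrices,*

$$\mathbb E[ZZ^\top]\le\mathbb E[XX^\top],\qquad\mathbb E[ZZ^\top\mid X]\le I.\tag{7}$$

*Proof.* Let $X=x_i$ with probability $\pi_i>0$. For $u_i\in\mathbb R$ and $v_i\in\mathbb R^M$, set

$$\Psi(u,v)=\mathbb E\log\sum_i\pi_ie^{u_i+\langle v_i,G\rangle}-\sum_i\pi_i\big(u_i+\langle v_i,x_i\rangle\big).$$

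Since $\mathbb EX=0$, a common translation of the $u_i$, or of the $v_i$, leaves $\Psi$ unchanged. We may therefore minimize it on the subspace where $\sum_i\pi_iu_i=0$ and $\sum_i\pi_iv_i=0$.

On this subspace, $\varphi(y)=\max_i(u_i+\langle v_i,y\rangle)$ is nonnegative, and it vanishes identically only if $(u,v)=0$. Also,

$$\sum_i\pi_i\big(u_i+\langle v_i,x_i\rangle\big)=\tfrac12\sum_i\pi_i\big(u_i+\langle v_i,2x_i\rangle\big)\le\tfrac12\mathbb E\varphi(2X)\le\tfrac12\mathbb E\varphi(G).$$

Thus $\Psi\ge\frac12\mathbb E\varphi(G)+\log\min_i\pi_i$. As a function of $(u,v)$, the quantity $\mathbb E\varphi(G)$ is continuous, positively homogeneous, and positive away from zero. So $\Psi$ attains its minimum.

At a minimizer, define the log-concave functions

$$p_i(y)=\frac{e^{u_i+\langle v_i,y\rangle}}{\sum_k\pi_ke^{u_k+\langle v_k,y\rangle}}.$$

They satisfy $\sum_i\pi_ip_i=1$. The equation $\nabla\Psi=0$ says that $p_i\gamma$ is a probability measure with mean $x_i$.

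Caffarelli's (2000) theorem states that a probability measure with a log-concave density relative to $\gamma$ is the image of $\gamma$ under a 1-Lipschitz gradient of a convex function. Let $\Phi_i$ be this map for $p_i\gamma$. Almost everywhere, its Jacobian is symmetric with eigenvalues in $[0,1]$.

Let $B,B'$ be standard Brownian motions in $\mathbb R^M$, independent of each other and of $X$. On $\{X=x_i\}$ put $G_1=\Phi_i(B_1)$. Then $G_1$ has law $\sum_i\pi_ip_i\gamma=\gamma$. By Itô's formula,

$$G_1=X+\int_0^1\Gamma_t\,dB_t,$$

where $\Gamma_t=\mathbb E[\nabla\Phi_i(B_1)\mid B_t]$ on $\{X=x_i\}$. In particular $0\le\Gamma_t\le I$. Define

$$G_2=B_1,\qquad Z=\int_0^1(I-\Gamma_t)\,dB_t,\qquad G_{3,4}=\pm\frac Z2+\int_0^1\Big(I-\frac{(I-\Gamma_t)^2}{4}\Big)^{1/2}dB'_t.$$

By Lévy's characterization, $G_3$ and $G_4$ are standard Gaussian conditionally on $X$. The two identities and the second inequality in (7) are immediate.

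Computing the covariance of $G_1$ gives $I=\mathbb E[XX^\top]+\mathbb E\int_0^1\Gamma_t^2\,dt$. Since $(1-x)^2\le1-x^2$ on $[0,1]$,

$$\mathbb E[ZZ^\top]=\mathbb E\int_0^1(I-\Gamma_t)^2\,dt\le\mathbb E\int_0^1(I-\Gamma_t^2)\,dt=\mathbb E[XX^\top].\qquad∎$$

### 3.2 Proof for functionals on $W_2^r$

The lower bound is contained in the following statement.

**Proposition 2.** *Let $K$ be the closed unit ball of a real Hilbert space $H$, and let $\Lambda:H\to\mathbb R^M$ be bounded and linear. If*

$$0<\alpha\le\min\big\{e^{-72},\ 1/\log_2(2+\|\Lambda\|)\big\},$$

*then $\mathcal K_\alpha(F)\le468\,R_\alpha(F)$ for every bounded $F:K\to\mathbb R$.*

*Proof.* Suppose (2) holds with $\gamma(A)\ge1-\alpha$, and take $\tau$ from Lemma 1.

**Step 1: one scale.** Fix $\rho>0$. Call $(a,b)\in K\times K$ a *bad pair at scale $\rho$* if

$$\|b-a\|\le\rho,\qquad\|b\|^2\le1-25\rho^2,\qquad|F(a)-F(b)|>4\delta.$$

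Let $L$ be the span of the eigenvectors of $\Lambda\Lambda^*$ with eigenvalue at least $\tau^2/\rho^2$, and let $P$ be the orthogonal projection onto $L$. Define $U=\Lambda^*(\Lambda\Lambda^*|_L)^{-1}:L\to H$. The singular value decomposition gives, for $x\in L$ and $h\in H$,

$$\Lambda Ux=x,\qquad\|Ux\|\le\frac\rho\tau|x|,\qquad\|UP\Lambda h\|\le\|h\|,\qquad|(I-P)\Lambda h|\le\frac\tau\rho\|h\|.\tag{8}$$

We claim that Lemma 2 applies to

$$\mathcal S=\{\sigma P\Lambda(b-a)+y:\ (a,b)\text{ bad},\ \sigma=\pm1,\ y\in L,\ |y|\le\tau\}.$$

Suppose instead that a small vector $X$ is supported on a finite subset of $\mathcal S$. Fix a representation of each of its values, so that $a,b,\sigma,y$ become functions of $X$. By (8),

$$\|UX\|\le2\rho,\qquad\Lambda(b-a)=\sigma X+v,\qquad|v|\le2\tau,$$

where $v$ is also a function of $X$. Apply Proposition 1. The first inequality in (7) implies that $Z\in L$ almost surely, and that

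$$\mathbb E\|UZ\|^2\le\mathbb E\|UX\|^2\le4\rho^2.$$

Put $z=-\tau U^*b/|U^*b|$, with $z=0$ if $U^*b=0$. We pass from $a$ to $b$ through the point

$$b'=b+U(z-\sigma Z).$$

The two steps satisfy

$$\Lambda(b'-a)=\sigma\big[G_1-\big(G_2-\sigma(v+z)\big)\big],\qquad\Lambda(b'-b)=\sigma\big[(G_4+\sigma z)-G_3\big].\tag{9}$$

Consider the following three events.

1. The vectors $G_1$, $G_2-\sigma(v+z)$, $G_3$ and $G_4+\sigma z$ all lie in $A$. The shifts are functions of $X$ of length at most $3\tau$, and $G_2$ and $G_4$ are each independent of $X$. By Lemma 1(ii), this event fails with probability at most $2\alpha+2\alpha^{1/4}$.
2. $\|UZ\|\le4\rho$. By Markov's inequality, this fails with probability at most $1/4$.
3. $|\langle U^*b,Z\rangle|\le\tau|U^*b|$. By the second inequality in (7), this fails with probability at most $\tau^{-2}\le1/4$.

All three events hold for some outcome. For that outcome, $\langle U^*b,z-\sigma Z\rangle\le0$ and $\|U(z-\sigma Z)\|\le5\rho$. Therefore

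$$\|b'\|^2=\|b\|^2+2\langle U^*b,z-\sigma Z\rangle+\|U(z-\sigma Z)\|^2\le1,$$

so $b'\in K$. Now (9) and Lemma 1(i) give $|F(a)-F(b)|\le4\delta$. This contradiction proves the claim.

Let $q_0$ be the seminorm supplied by Lemma 2, and define the seminorm

$$q_\rho(x)=\inf_{y\in L}\big\{q_0(Px+y)+|y|/\tau\big\}.$$

The choice $y=-Px$ gives $\ell(q_\rho)\le1/\tau$. The choice $y=0$ and Jensen's inequality give $\mathbb Eq_\rho(G)\le\mathbb Eq_0(PG)\le\mathbb Eq_0(G)\le4$. Considering $|y|\le\tau$ and $|y|>\tau$ separately, we obtain

$$q_\rho(\Lambda(b-a))\ge1\qquad\text{for every bad pair at scale }\rho.\tag{10}$$

**Step 2: all scales.** Let $q$ be the maximum of $q_\rho$ over those $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\|\Lambda\|>\tau$. If there are none, put $q=0$. The number of these scales is at most $\log_2(2+\|\Lambda\|)\le1/\alpha$. Since $\sqrt{2\log(1/\alpha)}=6\tau$, inequality (5) and the usual bound for a maximum of subgaussian variables give

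$$\mathbb Eq(G)\le4+\frac{\sqrt{2\log(1/\alpha)}}{\tau}=10,\qquad w_\alpha(q)\le16.$$

**Step 3: arbitrary pairs.** Let $f,g\in K$ be distinct. Put

$$h=g-f,\qquad N=101+\lfloor q(\Lambda h)\rfloor,\qquad f_i=f+ih/N.$$

Choose the dyadic $\rho\le1$ with $\rho/2<\|h\|/N\le\rho$. For $0<i<N$, expanding the Hilbert norm gives

$$\|f_i\|^2\le1-\frac{i(N-i)}{N^2}\|h\|^2\le1-\frac{(N-1)\rho^2}{4}\le1-25\rho^2.$$

So every pair of consecutive points, suitably ordered, meets the first two conditions for a bad pair.

If $\rho\|\Lambda\|>\tau$, then $q_\rho(\Lambda h/N)<1$, and by (10) none of these pairs is bad. If $\rho\|\Lambda\|\le\tau$, then $|\Lambda h/N|\le\tau$, and Lemma 1 applies. In both cases $|F(f_{i+1})-F(f_i)|\le4\delta$. Summing over $i$,

$$|F(f)-F(g)|\le404\,\delta+4\delta\,q(\Lambda(f-g)).\tag{11}$$

Finally, set $\Theta(y)=\inf_{g\in K}\{F(g)+4\delta\,q(y-\Lambda g)\}$. This function is 1-Lipschitz for the seminorm $4\delta q$. By (11), $F(f)-404\delta\le\Theta(\Lambda f)\le F(f)$ on $K$. Hence $\mathcal K_\alpha(F)\le404\delta+64\delta$. ∎

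*Proof of Theorem 1.* The first inequality is the classical argument of optimal recovery (Micchelli and Rivlin, 1977). Let $\mathcal C$ be admissible for $\Omega_\alpha$, and let $\omega$ be the corresponding supremum. Put $K_y=\{f\in K:y-\Lambda f\in\mathcal C\}$. If $f,g\in K_y$, then $\Lambda(f-g)/2\in\mathcal C$. Passing through $(f+g)/2$ gives $|F(f)-F(g)|\le2\omega$. Let $T(y)$ be the average of the infimum and supremum of $F$ on $K_y$, or zero if $K_y$ is empty. Then (2) holds with $A=\mathcal C$ and $\delta=\omega$.

For the second inequality, let $(\Theta,q)$ be admissible in (3). By (6), the set $\mathcal C=\{q\le w_\alpha(q)\}$ has Gaussian measure at least $1-\alpha$. If $f,g\in K$ and $\Lambda(f-g)\in\mathcal C$, then

$$|F(f)-F(g)|\le2\sup_K|F-\Theta\circ\Lambda|+w_\alpha(q).$$

These two arguments hold for every $p$.

The Sobolev embedding gives $\|\Lambda\|\le C_{d,r}\sqrt M$, so the last inequality follows from Proposition 2. ∎

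For the metric-valued statement in Remark 1, observe that the proof of (11) uses only the triangle inequality in the range of $F$. Taking $\mathcal C=\{q\le16\}$ gives $\Omega_\alpha\le468R_\alpha$. Choosing any $T(y)\in F(K_y)$ gives $R_\alpha\le2\Omega_\alpha$.

### 3.3 Proof for the encoder-decoder network

Assume $2n\le m$, which holds in Theorem 2 for large $M$. Let $\mathbf Y$ be the $M\times t_n$ matrix $(Y_{k,l}(\xi_j))$ with $k\le2n$. Put $\mathbf W=\operatorname{diag}(\lambda_j)$ and $Q=\mathbf Y\widetilde E_n$. By (4), $\mathbf Y^\top\mathbf W\mathbf Y=I$, and hence

$$\|\mathbf Y\|\le C\sqrt M,\qquad\|\widetilde E_n\|\le\|\mathbf Y^\top\mathbf W\|\le C/\sqrt M,\qquad\|Q\|\le C.\tag{12}$$

**Lemma 3.** *For $f\in K$ and $1\le k\le m$,*

$$|\Lambda(f-S_kf)|\le C\sqrt M\,k^{-r},\qquad|(Q-I)\Lambda f|\le C\sqrt M\,n^{-r}.$$

*Proof.* By Dai (2006, Theorem 2.1), a positive cubature rule that is exact on $\Pi_{2m}$ satisfies

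$$\sum_j\lambda_jg(\xi_j)^2\le C(N/m)^{d-1}\|g\|_2^2\qquad(g\in\Pi_N,\ N\ge m).$$

Apply this with $N=2^{i+1}m$ to $g_i=S_{2^{i+1}k}f-S_{2^ik}f$. Since $\|g_i\|_2\le C(2^ik)^{-r}$, we get $|\Lambda g_i|\le C\sqrt M\,2^{i(d-1)/2}(2^ik)^{-r}$. The series $\sum_{i\ge0}g_i$ converges to $f-S_kf$ in $W_2^r$, and $r>(d-1)/2$. Summation proves the first estimate.

Since $Q\Lambda g=\Lambda g$ for $g\in\Pi_n$, the second estimate follows from the first and (12). ∎

*Proof of Theorem 2(a).* If $\mathcal K_\alpha(F)=0$, then $F$ is constant and there is nothing to prove. Otherwise put $\kappa=2\mathcal K_\alpha(F)$, and choose $(\Theta,q)$ for which the expression in (3) is at most $\kappa$.

A centered variable in $[-1,1]$ is dominated in convex order by a symmetric sign. A symmetric sign is in turn dominated by $\sqrt{\pi/2}$ times a standard Gaussian variable. By independence, both kinds of noise satisfy $\epsilon\preceq2G$, and so $Q\epsilon\preceq CG$. By (6), with probability at least $1-\alpha$,

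$$q(Q\epsilon)\le C\kappa\qquad\text{and}\qquad|\epsilon|\le C\sqrt M.$$

Put $\vartheta(z)=\Theta(\mathbf Yz)$. On this event, Lemma 3 and the bound $\sqrt M\,n^{-r}\le\sqrt{\log M}$ give, for all $f\in K$,

$$\big|F(f)-\vartheta(\widetilde E_n(\Lambda f+\epsilon))\big|\le\kappa+C\ell(q)\sqrt{\log M}+q(Q\epsilon)\le C\kappa.$$

On the same event, (12) shows that the output of the encoder lies in a cube $[-C_0,C_0]^{t_n}$, where $C_0$ is a constant.

The function $\vartheta$ is Lipschitz with constant $\kappa_1=C\kappa\sqrt M$. Take a grid $\{z_i\}$ of mesh $1/(t_nM)$ in the cube, and put

$$D(z)=\min_i\{\vartheta(z_i)+\kappa_1|z-z_i|_1\}.$$

On the cube, $0\le D-\vartheta\le2\kappa_1/M\le C\kappa$. Absolute values and minima are computed exactly by ReLU units. Thus $D$ is a ReLU network whose size is polynomial in $t_n$ and the number of grid points. That number is at most $(Ct_nM)^{t_n}$, so $\log\mathcal N\le Ct_n\log M$. ∎

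*Proof of Theorem 2(b).* We construct a bounded noise whose encoding is nearly Gaussian, using Lindeberg's replacement method. Let $A$ be the closed set of all $x$ for which (2) holds with $T=D\circ\widetilde E_n$. Let $P$ be the orthogonal projection onto the range of $\mathbf W\mathbf Y$. Then $A$ is invariant under translation by $\ker P$.

Each row of $\mathbf Y$ has squared length $t_n$, by the addition formula. Also $\mathbf Y^\top\mathbf W^2\mathbf Y\ge(\min_i\lambda_i)I$. Hence the coordinate vectors $e_j$ satisfy

$$|Pe_j|^2\le\frac{\lambda_j^2t_n}{\min_i\lambda_i}\le CM^{\theta-1}.$$

Fix an integer $N$ with $N(1-\theta)>1+\beta$. Scaling the $N$-point Gauss–Hermite rule gives a number $\sigma_0\in(0,\frac12]$ and a law on $[-\frac12,\frac12]$ whose moments up to order $2N-1$ are those of a centered Gaussian variable of variance $\sigma_0^2$. Let $\zeta$ have independent entries with this law, and be independent of $G$.

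Put $\nu=1/\log M$ and $\psi(x)=\operatorname{Prob}(x+\nu G\in A)$. Since $\psi(x+ue_j)=\psi(x+uPe_j)$, differentiating the Gaussian density gives

$$|\partial_j^{2N}\psi|\le C_N(|Pe_j|/\nu)^{2N}.$$

Replace the entries of $\zeta$ by Gaussian ones, one at a time. By Taylor's formula and the matching moments, for large $M$,

$$|\mathbb E\psi(\zeta)-\mathbb E\psi(\sigma_0G)|\le CM^{1-N(1-\theta)}(\log M)^{2N}\le\alpha/2.$$

Let $g_j$ be the entries of $G$, and set $\epsilon_j=\zeta_j+\nu g_j\mathbf 1\{|\nu g_j|\le\frac12\}$. This is a bounded noise, so $\operatorname{Prob}(\epsilon\in A)\ge1-\alpha$. It differs from $\zeta+\nu G$ with probability at most $2Me^{-(\log M)^2/8}\le\alpha/2$. Combining these estimates,

$$\operatorname{Prob}(\sigma_1G\in A)\ge1-2\alpha,\qquad\sigma_1=(\sigma_0^2+\nu^2)^{1/2}\in[\sigma_0,1].$$

Thus $y\mapsto T(\sigma_1y)$ has accuracy $\delta$ with confidence $1-2\alpha$ for the operator $\Lambda/\sigma_1$ and standard Gaussian noise. Apply Proposition 2 to this operator. A pair $(\Theta,q)$ for $\Lambda/\sigma_1$ gives the pair $(\Theta(\cdot/\sigma_1),q/\sigma_1)$ for $\Lambda$, and $w_\alpha\le2w_{2\alpha}$. Therefore $\mathcal K_\alpha(F)\le936\,\delta/\sigma_0$. ∎

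*Proof of Theorem 2(c).* Let $Y=Y_{2n,1}$ and $F(f)=\langle f,Y\rangle_{L_2}$. Exactness of the rule and $\eta(2)=0$ give $\widetilde E_n\Lambda Y=0$. For a suitable constant $c$, the inputs $\pm cn^{-r}Y$ lie in $K$ and have the same encoding for every noise vector. The error on one of them is at least $cn^{-r}$.

On the other hand, take $\Theta(y)=\sum_j\lambda_jY(\xi_j)y_j$ and $q=|\Theta|$. Then $\mathbb Eq(G)\le\ell(q)\le C/\sqrt M$ and $\Theta(\Lambda S_mf)=F(f)$. By Lemma 3, $|F(f)-\Theta(\Lambda f)|\le Cm^{-r}\le C/\sqrt M$ on $K$. So $\mathcal K_\alpha(F)\le C\sqrt{\log M/M}$. ∎

*Proof of Corollary 1.* Take $n\asymp M^{1/(2r+d-1)}$. For real $u$, write $\|\cdot\|_{(u)}$ for the $W_2^u$ norm.

We begin with the upper bounds. Define

$$L_nx=\sum_{k\le n}\sum_l\Big(\sum_j\lambda_jx_jY_{k,l}(\xi_j)\Big)Y_{k,l},\qquad q_u(x)=\|L_nx\|_{(u)}.$$

By (12), $\|L_nx\|_2\le C|x|/\sqrt M$. Consequently $w_{\alpha/2}(q_u)\le Cb_u$, where

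$$b_u=M^{-1/2}\Big[\Big(\sum_{k=1}^nk^{2u+d-2}\Big)^{1/2}+n^{\max(u,0)}\sqrt{\log M}\Big].$$

If $2u+d-1>0$, then $b_u\le Cn^{u-r}$. Otherwise $b_u\le C\sqrt{\log M/M}$.

Let $\mathcal C$ be the set on which $q_u\le w_{\alpha/2}(q_u)$ for both $u=s$ and $u=2s-r$. By (6), $\gamma(\mathcal C)\ge1-\alpha$. Suppose that $f,g\in K$, $h=f-g$ and $\Lambda h\in\mathcal C$. By exactness and Lemma 3,

$$\|S_nh-L_n\Lambda h\|_2=\|L_n\Lambda(h-S_mh)\|_2\le C/\sqrt M.$$

So $\|S_nh\|_{(u)}\le Cb_u$ for both values of $u$. Splitting at degree $n$ gives

$$\|h\|_{(s)}\le Cn^{s-r},\qquad\big|\|f\|_{(s)}^2-\|g\|_{(s)}^2\big|=|\langle f+g,h\rangle_{(s)}|\le2\|S_nh\|_{(2s-r)}+Cn^{2(s-r)}.$$

The upper bounds follow from $R_\alpha\le\Omega_\alpha$.

For the lower bounds, any admissible $(\Theta,q)$ and any finitely supported random pair $f,g\in K$ satisfy

$$\mathbb E|F(f)-F(g)|\le2\sup_K|F-\Theta\circ\Lambda|+\mathbb Eq(\Lambda(f-g)).\tag{13}$$

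Take $g=0$ and $f=cM^{-1/2}\sum_{n<k\le2n}\sum_l\pm Y_{k,l}$, with independent symmetric signs. For a small constant $c$, we have $f\in K$ and, by (12), $\Lambda f\preceq G$. Moreover $\|f\|_{(s)}\asymp n^{s-r}$. Thus (13) bounds $\mathcal K_\alpha$ below by a constant times $n^{\lambda(s-r)}$ for the first functional, and $n^{2(s-r)}$ for the second.

For the remaining term, use the constant functions $f=1$ and $g=1-\sqrt{\log M/M}$ in (13). Then $q(\Lambda(f-g))\le\ell(q)\sqrt{\log M}\le Cw_\alpha(q)$, while $\|f\|_{(s)}^2-\|g\|_{(s)}^2\ge\sqrt{\log M/M}$. Theorem 1 transfers these lower bounds to $R_\alpha$. ∎

### 3.4 Proof for functionals on $W_p^r$

A covariance bound does not control a general norm. We therefore use conditional expectations, which preserve every convex constraint, at the cost of about $\log M$ steps.

**Lemma 4.** *Let $h$ be a random element of a convex polytope $\mathcal P\subset W_p^r$, and suppose that $\Lambda h$ is small. On an enlarged probability space there is a random element $h'$ of $\mathcal P$ such that $\Lambda h'$ is small, $\Lambda(h-h')$ is a difference of two standard Gaussian vectors, and*

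$$\mathbb E|\Lambda h'|^2\le\tfrac13\,\mathbb E|\Lambda h|^2.$$

*Proof.* Put $X=\Lambda h$ and $V_t=tX+B_t$, where $B$ is an independent Brownian motion. By Bayes' formula, the conditional law of $h$ given $(V_u)_{u\le t}$ depends only on $V_t$. Set

$$h'=\int_0^1\mathbb E[h\mid V_t]\,dt,\qquad\widehat X_t=\mathbb E[X\mid V_t].$$

Then $h'\in\mathcal P$, and $\Lambda h'$ is small by Jensen's inequality. The innovations theorem states that $V_t-\int_0^t\widehat X_u\,du$ is a standard Brownian motion (Liptser and Shiryaev, 2001, Chapter 7). Its value at time $1$ is $\Lambda(h-h')+B_1$. So $\Lambda(h-h')$ is a difference of two standard Gaussian vectors.

For fixed $t>0$, we have $\widehat X_t=\nabla\varphi(V_t)$, where

$$\varphi(y)=\log\mathbb E\exp\big(\langle X,y\rangle-t|X|^2/2\big)$$

is convex and Lipschitz. Smallness of $X$ and Jensen's inequality give

$$\mathbb E\varphi(2\sqrt t\,X)\le\mathbb E\varphi(B_t)\le\mathbb E\varphi(V_t).$$

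By convexity of $\varphi$, it follows that $\mathbb E\langle\widehat X_t,2\sqrt t\,X-V_t\rangle\le0$. Now

$$\mathbb E\langle\widehat X_t,X\rangle=\mathbb E|\widehat X_t|^2,\qquad\mathbb E\langle\widehat X_t,V_t\rangle=\mathbb E\langle X,V_t\rangle=t\,\mathbb E|X|^2.$$

Hence $\mathbb E|\widehat X_t|^2\le\frac12\sqrt t\,\mathbb E|X|^2$. Integrating over $t$ and applying Jensen's inequality completes the proof. ∎

*Proof of Theorem 3.* The two upper inequalities were proved with Theorem 1. For the lower one, suppose (2) holds with $\gamma(A)\ge1-\alpha$. Put $k=\lceil\log_3M\rceil$, and choose $c$ so that $\alpha\le\min\{e^{-72},1/(4k)\}$. Let

$$\mathcal S=\{\Lambda(b-a):\ a,\,b,\,b-a\in K/2,\ |F(a)-F(b)|>2(k+1)\delta\}.$$

Suppose that a small vector is supported on a finite subset of $\mathcal S$. Write it as $\Lambda h_0$, where $h_0=b-a$ takes finitely many values. Applying Lemma 4 repeatedly in the convex hull of these values gives $h_1,\dots,h_k\in K/2$ with

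$$\mathbb E|\Lambda h_k|^2\le3^{-k}M/4\le1/4.$$

With probability at least $1-2k\alpha-\frac14>0$, all $2k$ Gaussian vectors lie in $A$ and $|\Lambda h_k|\le1$. The chain

$$a=b-h_0,\quad b-h_1,\quad\dots,\quad b-h_k,\quad b$$

lies in $K$. On that event, Lemma 1 shows that each of its $k+1$ steps changes $F$ by at most $2\delta$. This contradicts the definition of $\mathcal S$.

Lemma 2 therefore gives a seminorm $q$ with $\mathbb Eq(G)\le4$ and $q\ge1$ on $\mathcal S$. For $f,g\in K/2$, divide the segment between them into $2+\lfloor q(\Lambda(f-g))\rfloor$ equal parts. Each increment lies in $K/2$, and its image under $\Lambda$ lies outside $\mathcal S$. Hence

$$|F(f)-F(g)|\le2(k+1)\delta\,\big(2+q(\Lambda(f-g))\big).$$

Define $\Theta$ by an infimum over $K/2$, as after (11). Since $\ell(q)\le4\sqrt{\pi/2}$, we have $w_\alpha(q)\le C\sqrt{\log(1/\alpha)}$. Therefore $\mathcal K_\alpha(F;K/2)\le C\delta\log M\sqrt{\log(1/\alpha)}$. ∎

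## 4 Conclusion

On the unit ball of $W_2^r$, the best accuracy that holds simultaneously for all inputs is determined by how well the functional can be approximated by functions of the samples whose gradients have small Gaussian width. A single spherical harmonic encoder of degree $n\asymp(M/\log M)^{1/(2r)}$, followed by a ReLU decoder adapted to the functional, attains this accuracy.

Three limitations remain. For $p\ne2$, our converse loses logarithmic factors and half of the radius, and we do not know whether these losses are necessary. For bounded noise, the lower bound covers the encoder-decoder architecture, whereas for Gaussian noise it covers all methods. Finally, the seminorm comes from a separation argument, so the proof gives no efficient way to compute the decoder.

| Notation | Description |
|---|---|
| $K$ | unit ball of $W_p^r(\mathbb S^{d-1})$ |
| $\Lambda$, $M$ | sampling operator and number of points |
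| $2m$ | degree of exactness of the cubature rule |
| $\widetilde E_n$, $t_n$ | encoder of degree $n$ and its output dimension |
| $D$, $\mathcal N$ | decoder and its number of parameters |
| $R_\alpha$ | optimal accuracy for Gaussian noise at confidence $1-\alpha$ |
| $\Omega_\alpha$ | modulus of continuity over large convex sets |
| $\mathcal K_\alpha$ | the $K$-functional (3) |
| $\preceq$ | convex order |

Table 1: Main notation.
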